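\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\osc}{osc}

\title{A Short Convergence Proof for\\ Iterative TV Minimization on the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niyobuhungiro, Setterqvist, \AA str\"om and Baravdish proved that their edge-by-edge algorithm for total variation (TV) denoising on a finite graph converges to the exact minimizer. We give a short, self-contained proof of this theorem. An update moves two values of the image towards each other, so it lowers the sum of the absolute differences over all pairs of vertices by at least twice the change in the flow. The changes are therefore summable and the flows converge. Expanding a square identifies the limit. No subsequence, error bound or duality theorem is used. As by-products we recover the description of the dual ball of $BV$ and obtain the convergence factor $1-4/N^2$ per iteration on every graph with $N$ vertices.
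\end{abstract}

\section{Introduction}

\subsection{Background}
In image denoising one looks for a simple image close to a noisy observation $u_0$. The model of Rudin, Osher and Fatemi (ROF) \cite{ROF} measures simplicity by total variation and selects the minimizer $u_{opt}$ of
\begin{equation}\label{eq:F}
F(u)=\tfrac12\|u_0-u\|_2^2+t\|u\|_{BV},\qquad t>0 .
\end{equation}
The removed part $u_0-u_{opt}$ is the element nearest to $u_0$ in a ball of the dual space, and Chambolle \cite{Chambolle} based an algorithm on this fact.

For images on a finite graph, Niyobuhungiro, Setterqvist, \AA str\"om and Baravdish \cite{NSAB} write the removed part as the divergence of a flow $g$ with values in $[-t,t]$, and minimize $\|u_0-\dv g\|_2$ over one edge at a time. Their main theorem states that the divergences of the iterates tend to $u_0-u_{opt}$. The proof quotes a duality theorem, describes the dual ball by the Hahn--Banach theorem, identifies the fixed points by splitting the graph into components, and ends with a compactness argument.

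The algorithm is a coordinate descent method, related to those of Hildreth and Dykstra (see \cite{Tibshirani}), and the general theory offers two shorter routes. Both start from the decrease of the Euclidean objective, which controls only the \emph{squares} of the steps, so both need a further argument. In the first, one extracts a convergent subsequence and shows that its limit is stationary, as in \cite[Section~2.7]{Bertsekas}, and then returns to the full sequence of divergences by uniqueness of the nearest element. In the second, one estimates how far the later updates of a sweep disturb the optimality conditions produced by the earlier ones; see \cite{BD}, and \cite[Appendix~A]{GI} for a recent concise version. Convergence of the flows themselves is more delicate, since optimal flows need not be unique on a graph with cycles. It follows, with a linear rate, from the error bound analysis of Luo and Tseng \cite{LT}. For randomly chosen edges, Ene, Nguyen and V\'egh \cite{ENV} show that $O(N^2)$ updates per edge reduce the expected error by a constant factor, where $N$ is the number of vertices.

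Our tool comes from another subject. Dalton \cite{Dalton} observed that a transfer from a richer to a poorer person lowers Gini's mean difference of incomes. The same quantity serves as a potential for load balancing in the work of Dinitz, Fineman, Gilbert and Newport \cite{DFGN}. Their estimate for the exact averaging of two loads is reproduced in \cite[Lemma~7]{GMPS}, and Proposition~\ref{prop:step} below is its version for partial averaging, with essentially the same proof. Two further results are related in spirit. G\"unt\"urk and Thao \cite{GT} proved that iterated projections onto finitely many subspaces of a Euclidean space have summable steps. Kirisits, Scherzer and Setterqvist \cite{KSS}, building on work of Kruglyak and Setterqvist \cite{KS}, showed that $u_{opt}$ minimizes many convex functions besides the Euclidean norm among the admissible images $u_0-\dv g$.

\subsection{Summary of main contributions and motivation}
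We prove the convergence theorem of \cite{NSAB} for every graph, datum, parameter, initial flow and enumeration of the edges (Theorem~\ref{thm:main}). The contribution is to measure the progress of the algorithm by the Gini potential. This potential controls the \emph{first powers} of the steps, so one telescoping sum replaces the further arguments described above. What remains is the usual check that a fixed point is optimal. The whole proof is in Section~\ref{sec:conv} and relies on none of the cited results.

The same proof shows that the flows converge, and it allows the edges to be visited in any order in which each occurs infinitely often. The potential also yields an explicit convergence rate (Theorem~\ref{thm:rate}), a question which \cite{NSAB} left for later study.

\subsection{Overview}
Section~\ref{sec:not} fixes the notation. Section~\ref{sec:main} states the problem and the algorithm and proves convergence. Section~\ref{sec:further}, which is not needed for that proof, treats the dual ball and the rate. Section~\ref{sec:concl} concludes.

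\section{Notation and definitions}\label{sec:not}

\subsection{Graph notations}
Let $G=(V,E)$ be a finite, connected, directed graph with $N\ge2$ vertices and with edges $e_1,\dots,e_M$, enumerated in any way. Loops affect neither of the operators below and are discarded. We write $S_V$ and $S_E$ for the spaces of real functions on $V$ (images) and on $E$ (flows), with their standard inner products and $\ell^p$ norms $\|\cdot\|_p$. Put
\[
\grad h(e)=h(v_j)-h(v_i)\ \text{ for } e=(v_i,v_j),\qquad
\dv g(v)=\sum_{e\text{ enters }v}g(e)-\sum_{e\text{ leaves }v}g(e).
\]
Comparing the coefficients of each $g(e)$ gives $\langle\dv g,h\rangle=\langle g,\grad h\rangle$.

\subsection{Two seminorms}
\begin{definition}
The \emph{total variation} and the \emph{Gini potential} of $h\in S_V$ are
\[
\|h\|_{BV}=\sum_{e\in E}|\grad h(e)|,\qquad
\Phi(h)=\sum_{\{v,v'\}\subset V}|h(v)-h(v')|.
\]
The second sum runs over all unordered pairs of vertices, adjacent or not.
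\end{definition}

The ball of radius $t$ of the space dual to $BV$ is
\[
t\mathcal B_{BV^*}=\{\psi\in S_V:\ \langle\psi,h\rangle\le t\|h\|_{BV}\text{ for all }h\in S_V\}.
\]
Testing with constant $h$ shows that its elements have sum zero, so this is the ball used in \cite{NSAB}.

\section{Iterative TV minimization on the graph}\label{sec:main}

\subsection{Problem formulation}
\begin{problem}
Given $u_0\in S_V$ and $t>0$, find the minimizer $u_{opt}$ of \eqref{eq:F} over $S_V$, and the element $\widetilde\psi$ of $t\mathcal B_{BV^*}$ nearest to $u_0$ in the norm $\|\cdot\|_2$.
\end{problem}
The existence and uniqueness of both elements, and the relation between them, will come out of the convergence proof.

\subsection{Algorithm}
Let $B=\{g\in S_E:\|g\|_\infty\le t\}$. To a flow $g\in B$ we attach the image
\[
u_g=u_0-\dv g .
\]
Let $P(x)=\max\{-t,\min\{t,x\}\}$. The continuous operator $T_k:B\to B$ changes a flow only on the edge $e_k$, where
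\begin{equation}\label{eq:Tk}
T_kg(e_k)=P\bigl(g(e_k)+\tfrac12\grad u_g(e_k)\bigr).
\end{equation}
For $e_k=(v_i,v_j)$ the argument of $P$ equals
\[
\tfrac12\bigl([u_g(v_j)+g(e_k)]-[u_g(v_i)-g(e_k)]\bigr).
\]
The two brackets are the values of $u_g$ with the flow on $e_k$ left out, so this is the number denoted $Kg(e_k)$ in \cite{NSAB}. The algorithm of \cite{NSAB} starts from any $g\in B$ and iterates the sweep
\[
T=T_M\cdots T_2T_1 .
\]

\subsection{Convergence results}\label{sec:conv}
Everything rests on an inequality for a single update.

\begin{proposition}\label{prop:step}
For every $g\in B$ and every $k$,
\[
2\|T_kg-g\|_1\le\Phi(u_g)-\Phi(u_{T_kg}).
\]
\end{proposition}

\begin{proof}
Let $a$ and $b$ be the values of $u_g$ at the tail and the head of $e_k$. Since $g(e_k)\in[-t,t]$, the map $P$ in \eqref{eq:Tk} can only shorten the step $\frac12(b-a)$. So the flow on $e_k$ changes by $\delta=\theta(b-a)$ for some $\theta\in[0,\frac12]$, and the only change in the image is that $a$ and $b$ become
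\[
a'=a+\delta=(1-\theta)a+\theta b,\qquad b'=b-\delta=\theta a+(1-\theta)b .
\]
Hence $|b'-a'|=(1-2\theta)|b-a|=|b-a|-2|\delta|$. If $c$ is the value at any third vertex, convexity gives $|a'-c|+|b'-c|\le|a-c|+|b-c|$. The other terms of $\Phi$ are unchanged, so $\Phi$ drops by at least $2|\delta|$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $g\in B$ the flows $T^ng$ converge to some $g^*\in B$, and
\[
\dv(T^ng)\longrightarrow\dv g^*=\widetilde\psi=u_0-u_{opt}\qquad\text{as }n\to\infty .
\]
\end{theorem}

\begin{proof}
Let $g_0=g$, $g_1=T_1g_0,\dots$ be the flows after the successive single-edge updates, so that $g_{nM}=T^ng$. As $\Phi\ge0$, Proposition~\ref{prop:step} telescopes to
\[
\sum_{m\ge0}\|g_{m+1}-g_m\|_1\le\tfrac12\Phi(u_g).
\]
Thus $g_m$ converges to some $g^*\in B$. For each $k$ we have $g_{m+1}=T_kg_m$ infinitely often, so $T_kg^*=g^*$ by continuity.

Put $\psi^*=\dv g^*$ and $u=u_0-\psi^*$. By \eqref{eq:Tk}, the equations $T_kg^*=g^*$ force $g^*(e)=t$ where $\grad u(e)>0$, and $g^*(e)=-t$ where $\grad u(e)<0$. Therefore
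\begin{equation}\label{eq:cert}
\langle\psi^*,h\rangle=\langle g^*,\grad h\rangle\le t\|h\|_{BV}
\quad\text{for all }h\in S_V,\text{ with equality for }h=u .
\end{equation}
Expanding the square and using \eqref{eq:cert}, we get for every $h\in S_V$
\[
F(h)-F(u)=\tfrac12\|h-u\|_2^2+\bigl(t\|h\|_{BV}-\langle\psi^*,h\rangle\bigr)\ge\tfrac12\|h-u\|_2^2 .
\]
So $u$ is the unique minimizer $u_{opt}$. Likewise $\psi^*\in t\mathcal B_{BV^*}$ by \eqref{eq:cert}, and for every $\psi$ in this ball
\[
\|u_0-\psi\|_2^2-\|u_0-\psi^*\|_2^2
=\|\psi-\psi^*\|_2^2+2\bigl(t\|u\|_{BV}-\langle\psi,u\rangle\bigr)\ge\|\psi-\psi^*\|_2^2 .
\]
So $\psi^*$ is the unique nearest element $\widetilde\psi$.
\end{proof}

\begin{remark}
The only property of the cyclic order used above is that each edge is updated infinitely often. For every such order, however long the gaps, the flows converge and their divergences tend to $u_0-u_{opt}$. The parallel version in \cite{NSAB}, which groups the edges by a colouring, corresponds to a particular enumeration and is included.
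\end{remark}

\section{Further results}\label{sec:further}

\subsection{The ball of the dual space to $BV$}
The following description is an ingredient of the convergence proof in \cite{NSAB}. Here it is a consequence.

\begin{corollary}
$t\mathcal B_{BV^*}=\dv(B)$.
\end{corollary}

\begin{proof}
If $g\in B$, then $\langle\dv g,h\rangle=\langle g,\grad h\rangle\le t\|h\|_{BV}$ for all $h$. Conversely, take any element of $t\mathcal B_{BV^*}$ as the datum $u_0$. It is its own nearest element, so $u_0=\dv g^*$ with $g^*\in B$ by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Convergence rate}
Write $\osc w=\max w-\min w$ for $w\in S_V$. As in the analysis of load balancing \cite{DFGN,GMPS}, we compare the drop of the potential in one round with an oscillation. In our setting it is the oscillation of the error.

\begin{lemma}\label{lem:osc}
For every $g\in B$ we have $\osc(u_g-u_{opt})\le2\|Tg-g\|_1$.
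\end{lemma}

\begin{proof}
Take $g_0,\dots,g_M$ and $g^*$ from the proof of Theorem~\ref{thm:main}, and put
\[
w_k=u_{g_k}-u_{opt}=\dv(g^*-g_k),\qquad 0\le k\le M .
\]
From $w_{k-1}$ to $w_k$ two values move, each across a closed interval of length $|Tg(e_k)-g(e_k)|$. If the claim fails, some level $c$ with $\min w_0<c<\max w_0$ lies in none of these $2M$ intervals. Then $A=\{v:w_k(v)>c\}$ does not depend on $k$, and $\emptyset\ne A\ne V$. Let $\chi$ be the indicator function of $A$. The values of $w_M$ have sum zero, and those on $A$ exceed all the others. Since $g_M(e_k)=g_k(e_k)$, it follows that
\begin{equation}\label{eq:cut}
0<\langle w_M,\chi\rangle=\sum_{k=1}^M\bigl(g^*(e_k)-g_k(e_k)\bigr)\grad\chi(e_k).
\end{equation}

Suppose that $\grad\chi(e_k)=1$. Then $\grad w_k(e_k)>0$, so $\grad u_{g_k}(e_k)>0$ or $\grad u_{opt}(e_k)<0$. The operator $T_k$ fixes $g^*$. It also fixes $g_k=T_kg_{k-1}$, because the argument of $P$ in \eqref{eq:Tk} does not depend on the flow on $e_k$. Hence $g_k(e_k)=t$ in the first case and $g^*(e_k)=-t$ in the second. In both cases the $k$th term in \eqref{eq:cut} is at most zero. The case $\grad\chi(e_k)=-1$ follows by reversing the signs, and all other terms vanish. This contradicts \eqref{eq:cut}.
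\end{proof}

\begin{theorem}\label{thm:rate}
Let $g\in B$ and $g^*=\lim T^ng$. For all $n\ge1$,
\[
\|\dv(T^ng)-\widetilde\psi\|_1\le2\|T^ng-g^*\|_1\le\Bigl(1-\frac4{N^2}\Bigr)^n\Phi(u_g).
\]
\end{theorem}

\begin{proof}
The first inequality holds because each edge has two ends. Put $D_n=\Phi(u_{T^ng})-\Phi(u_{opt})$, which tends to zero by Theorem~\ref{thm:main}. Summing Proposition~\ref{prop:step} over one sweep, and then over all later sweeps, gives
\begin{equation}\label{eq:D}
2\|T^{n+1}g-T^ng\|_1\le D_n-D_{n+1},\qquad 2\|T^ng-g^*\|_1\le D_n .
\end{equation}
If $w\in S_V$ has the values $x_1\le\dots\le x_N$, then
\[
\Phi(w)=\sum_{r=1}^{N-1}r(N-r)(x_{r+1}-x_r)\le\frac{N^2}4\osc w .
\]
The triangle inequality for $\Phi$, Lemma~\ref{lem:osc} and \eqref{eq:D} now yield
\[
D_n\le\Phi(u_{T^ng}-u_{opt})\le\frac{N^2}4\,(D_n-D_{n+1}).
\]
Thus $D_{n+1}\le(1-4/N^2)D_n$. Since $D_0\le\Phi(u_g)$, the claim follows from \eqref{eq:D}.
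\end{proof}

\begin{remark}
The classical Gauss--Seidel example shows that $4$ cannot be replaced by a constant larger than $\pi^2$. Take the path $e_k=(v_k,v_{k+1})$ with $N\ge3$ and $u_0=0$. Then $T_k$ replaces $g(e_k)$ by $\frac12(g(e_{k-1})+g(e_{k+1}))$, where $g(e_0)=g(e_N)=0$. For $\rho=\cos(\pi/N)$ and $g(e_k)=t\rho^k\sin(k\pi/N)$, induction on $k$ gives $Tg=\rho^2g$. The error is therefore multiplied by exactly $\rho^2\ge1-\pi^2/N^2$ in each sweep.
\end{remark}

\section{Conclusion}\label{sec:concl}
Each step of the algorithm of \cite{NSAB} is a partial averaging of two values of the image. The Gini potential therefore bounds the total distance travelled by the flow, and the convergence theorem reduces to a telescoping sum and the expansion of a square. The same potential gives a linear rate which depends only on the number of vertices, and whose order is attained on paths. It would be of interest to know how far this rate can be improved on the grid graphs used in imaging.

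\end{document}
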